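# Optimal Sample Complexity of Shapley Values for Data Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is a standard way to price training data, and each utility evaluation behind it costs a training run. Watson, Andreeva, Yang and Sarkar considered learners for which one point changes the utility of a coalition of size $k$ by at most $c/k$. They estimate one of $n$ values within $\alpha$, with failure probability $\beta$, from $O(c^2\alpha^{-2}\ln(n/\beta))$ coalitions. We determine the optimal cost for any number $q\le n$ of values. It is

$$\Theta\!\left(q\Big(\frac{c\ln n}{n\alpha}\Big)^2\ln\frac q\beta\right)$$

over a polynomial range of accuracies, and the same up to logarithmic factors at much higher accuracies. The upper bound saves a factor of order $n^2/\ln^2 n$. The lower bound holds for all adaptive randomized algorithms, so sharing evaluations between points gains only a constant factor in that range. It extends to slower rates of decay, and shows that permutation sampling is optimal for games with bounded marginal contributions. We also find the optimal exponent for the amount of data read, and the optimal error for $q$ values under pure differential privacy.

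## 1 Introduction

When many parties contribute data to a model, each may ask what their contribution was worth. The Shapley value [3] answers by averaging the gain from adding a point to each subset of the other points [4, 5]. The average has exponentially many terms and every term requires training. The practical question is how few terms are enough.

Learning problems have structure that helps. For uniformly stable learners [6], such as regularized logistic regression, the gain from one point is at most $c/k$ on a coalition of size $k$. Watson et al. [1] built their Layered Shapley Algorithm on this property. Their main theorem bounds its sample complexity by $O(c^2\alpha^{-2}\ln(n/\beta))$. They also bound the data it reads and derive a differentially private version.

Two questions remain. The first concerns scale. The nonempty coalitions contribute only $O(c\ln n/n)$ to a Shapley value, so an informative estimate needs $\alpha$ below this level. There the bound of [1] is at least of order $n^2/\ln n$.

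The second concerns many queries, since a data market needs the value of every point. For general bounded utilities, one evaluation can usefully update all $n$ estimates [11, 12, 13]. One might hope to combine this saving with the saving from stability.

**Our contributions.** We answer both questions. Let $\theta$ be the error $\alpha$ measured in units of the scale above.

- Sampling layers in proportion to their marginal bounds estimates $q$ values with $O(q\theta^{-2}\ln(q/\beta))$ evaluations (Subsection 3.2). This step is elementary.
- Our main result is a matching lower bound for every $q$, against arbitrary adaptive algorithms (Subsection 3.3). For small fixed $\theta$ and $\beta$, one value costs $\Theta(1)$ evaluations and all values cost $\Theta(n\ln n)$. So the two savings cannot be combined in the worst case.
- Under pure $\epsilon$-differential privacy, the optimal error for $q\le n/3$ values has order $\frac cn\ln\min\{q/\epsilon,n\}$, once $q/\epsilon$ exceeds a constant (Subsection 3.4).
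- For fixed $\theta<1$, one query must read $n^{1-\theta+o(1)}$ data points, and this many suffice (Subsection 3.5).

Section 4 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Shapley value

Let $N=\{1,\dots,n\}$ index the data points and let $v:2^N\to\mathbb R$ be the utility. For $i\notin C$, write $v_i(C)=v(C\cup\{i\})-v(C)$. Let $\phi_i^k$ be the mean of $v_i(C)$ over layer $k$, which consists of the sets $C\subseteq N\setminus\{i\}$ of size $k$. The Shapley value is

$$\varphi_i=\frac1n\sum_{k=0}^{n-1}\phi_i^k .$$

We use the difference formula of Jia et al. [5]. For $i\ne j$,

$$\varphi_i-\varphi_j=\mathbb E\big[v(C\cup\{i\})-v(C\cup\{j\})\big].\tag{1}$$

Here $C\subseteq N\setminus\{i,j\}$ has uniform size in $\{0,\dots,n-2\}$ and is uniform given its size. Equivalently, draw $p$ uniformly from $[0,1]$ and include each point independently with probability $p$ [25].

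#### 2.1.1 Approximate computation

An *evaluation* returns the exact real number $v(C)$ for a chosen coalition $C$. Algorithms may be randomized and may choose each coalition after seeing earlier answers.

For a query set $Q\subseteq N$ of size $q$, an *$(\alpha,\beta)$-approximation* satisfies

$$\Pr\Big(\max_{i\in Q}|\hat\varphi_i-\varphi_i|\ge\alpha\Big)\le\beta .$$

We will use Hoeffding's inequality: a sum of $m$ independent variables in $[-1,1]$ deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2m)}$.

### 2.2 Differential privacy

To discuss privacy and data access, we give point $j$ a record $z_j$ and set $v(C)=U(\{z_j:j\in C\})$, where $U$ is a function of multisets. As in [1], the protected records are those of the points not being queried.

**Definition 2.1 (Differential privacy [20]).** A mechanism $\mathcal M$ that answers all queries in $Q$ is $\epsilon$-differentially private if $\Pr(\mathcal M(D)\in O)\le e^\epsilon\Pr(\mathcal M(D')\in O)$ for all events $O$ and all datasets $D,D'$ that differ in one record outside $Q$.

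## 3 Algorithms and analysis

### 3.1 Diminishing marginal gains and the scale of values

We allow a general rate of decay.

**Definition 3.1.** A *profile* is a positive sequence $\gamma_1,\dots,\gamma_{n-1}$ such that $\gamma_k$ is non-increasing and $k\gamma_k$ is non-decreasing. A game is *$\gamma$-stable* if $|v_i(C)|\le\gamma_{|C|}$ for all nonempty $C$ and all $i\notin C$. A function $U$ is *$c$-stable* if adding a record to a multiset of size $k\ge1$ changes it by at most $c/k$.

The setting of [1] is $\gamma_k=c/k$. Every power law $ck^{-a}$ with $0\le a\le1$ is also a profile. The following notation is used throughout.

| Symbol | Definition |
|---|---|
| $H_k$ | $1+\frac12+\dots+\frac1k$ |
| $\Gamma$ | $\sum_{k=1}^{n-1}\gamma_k$ |
| $\bar\gamma$ | $\Gamma/n$, the scale of the values |
| $\theta$ | $\alpha/\bar\gamma$, the normalized error |
| $\mu$ | $\theta^{-2}\ln(q/\beta)$ |
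| $T(q,\alpha,\beta)$ | least worst-case number of evaluations that gives an $(\alpha,\beta)$-approximation on every $\gamma$-stable game |

Stability gives $|\varphi_i-v_i(\emptyset)/n|\le\bar\gamma$, so the problem is trivial when $\theta>1$. For $\gamma_k=c/k$ we have $\bar\gamma=cH_{n-1}/n$. Any fixed $\alpha$ therefore falls in the trivial range once $n$ is large.

### 3.2 Weighted layer sampling

The Layered Shapley Algorithm estimates every layer to the same accuracy, with a number of samples proportional to $1/k^2$. Only the average of the layers is needed. For that purpose the right weights are proportional to $\gamma_k$, as in the allocation of Wu et al. [9]. We draw the layer at random, so that most layers are never visited.

> **Algorithm 1: Weighted Layer Sampling**
>
> Input: query set $Q$, sample size $m$, cutoff $K\in\{0,\dots,n-1\}$.
>
> 1. Independently for each $i\in Q$ and $s=1,\dots,m$:
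>    - Draw $k\in\{1,\dots,n-1\}$ with probability $\gamma_k/\Gamma$.
>    - If $k>K$, set $y_{is}=0$. Otherwise draw a uniform $C\subseteq N\setminus\{i\}$ of size $k$ and set $y_{is}=v_i(C)/\gamma_k$.
> 2. Return $\hat\varphi_i=\frac{v_i(\emptyset)}n+\frac{\bar\gamma}m\sum_s y_{is}$ for each $i\in Q$.

**Theorem 3.2.** *Let $m=\lceil2\theta^{-2}\ln(2q/\beta)\rceil$. Algorithm 1 makes at most $2qm+q+1$ evaluations and returns an $\big(\alpha+\frac1n\sum_{k>K}\gamma_k,\ \beta\big)$-approximation. In particular, $T(q,\alpha,\beta)\le12q\mu$ whenever $\theta\le1$ and $\beta\le1/3$.*

For $q=1$ and $\gamma_k=c/k$, this is $O\big(c^2\ln^2n\,\ln(1/\beta)/(n\alpha)^2\big)$ evaluations, under the same hypothesis as the main theorem of [1].

### 3.3 Optimality for any number of values

Algorithm 1 treats each query separately. Our main theorem says that this is optimal.

**Theorem 3.3.** *For every $\zeta\in(0,1/2)$ there are $a,\theta_0,n_0>0$ with the following property. Let $n\ge n_0$, let $\gamma$ be any profile, and let $1\le q\le n$, $\theta\le\theta_0$ and $\beta\le1/3$. If $\mu\le n^{1-\zeta}/\sqrt q$, then*

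$$a\,q\,\frac{\bar\gamma^2}{\alpha^2}\ln\frac q\beta\ \le\ T(q,\alpha,\beta)\ \le\ 12\,q\,\frac{\bar\gamma^2}{\alpha^2}\ln\frac q\beta .$$

For example, with $\beta$ fixed, the theorem covers all $q\le n$ and all $n^{-1/5}\le\theta\le\theta_0$.

The difficulty is that stability limits the noise an adversary can use. One evaluation sums the effects of many points. Independent noise large enough to hide this sum would create large marginal contributions between neighbouring coalitions.

We instead let the effects of the points vary with the size of the coalition. We cut the sizes into $M$ windows of about equal weight. In window $u$, point $i$ has a hidden effect $X_{ui}$, and its Shapley value is close to a weighted average of these effects. The utility is the sum of the effects, clipped at roughly $\sqrt q$. Clipping barely changes the Shapley values, but it lets the game fade to zero between windows without losing stability.

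An evaluation now reveals at most one linear equation about one row of the table $X$. Define a *probe* of $X\in[-1,1]^{M\times q}$ to be the exact value of $\sum_i b_iX_{ui}$, for a chosen row $u$ and a chosen $b\in\{-1,0,1\}^q$.

**Lemma 3.4.** *Let $X$ have independent entries with density $\rho(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Fix $w\in[\frac12,1]^M$ and put $Y_i=\frac1M\sum_uw_uX_{ui}$. Suppose that*

$$\beta\le e^{-27},\qquad 0<\eta\le\frac1{1280},\qquad 20480\le M\le\frac{\ln(q/\beta)}{1280\,\eta^2}.$$

*Then every randomized adaptive algorithm making at most $Mq/4$ probes has $\Pr(\max_i|\hat Y_i-Y_i|\ge\eta)>\beta$.*

Continuous entries matter here, because a row of signs can be recovered from $O(q/\ln q)$ subset sums [18]. The proof first shows that a constant fraction of the variance survives the probes, using the integration by parts behind the van Trees inequality [17]. It then reveals columns one at a time. Each column gives the algorithm a new chance to be wrong, which produces the factor $\ln q$.

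At higher accuracy there are not enough coalition sizes to form the windows. A second construction covers this range, with a logarithmic loss.

**Theorem 3.5.** *Let $\Lambda=\ln(n\mu)$. For large $n$, any profile, $1\le q\le n$ and $\beta\le1/3$, if $\Lambda\le n^{1/4}$ and $\theta\le\Lambda^{-4}$, then $T(q,\alpha,\beta)=\Omega(q\mu/\Lambda^6)$. The implied constant is absolute.*

### 3.4 Differentially private Shapley values

Now let $U$ be $c$-stable, so $\gamma_k=c/k$. The mechanism of [1] relies on each record being used with small probability. For $\alpha\le\bar\gamma$ and large $n$, their bound on this probability exceeds one, and so gives no privacy amplification. Lowering the cutoff $K$ restores amplification and adds only a logarithmic bias.

**Theorem 3.6.** *Let $0<\epsilon\le1$, $\beta\le1/3$ and $L=\ln(4q/\beta)$.*

*(a) Let $c/n\le\alpha\le\bar\gamma$. Run Algorithm 1 with $m=\lceil2L/\theta^2\rceil$ and $K=\lfloor\epsilon(n-1)/(4qL)\rfloor$. Add independent Laplace noise of scale $\alpha/L$ to each output. The result is $\epsilon$-differentially private, and is an $(\alpha',\beta)$-approximation with*

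$$\alpha'=2\alpha+\frac cn\Big(1+\ln\frac{4qL}\epsilon\Big).$$

*(b) Suppose $q\le n/3$ and $R=\min\{q/\epsilon,n/3\}$ exceeds a sufficiently large absolute constant. There is a $c$-stable $U$ for which every $\epsilon$-differentially private $(\alpha',1/3)$-approximation has $\alpha'=\Omega(\frac cn\ln R)$.*

Take $\alpha=c/n$ in (a), or return $v_i(\emptyset)/n$ when $q/\epsilon>n/3$. For fixed $\beta$, this shows that the optimal error in the range of (b) is $\Theta(\frac cn\ln R)$.

### 3.5 Properties and other observations

**Data access costs.** The algorithm of [1] reads polylogarithmically many records when $\alpha$ is fixed. At informative accuracies, every algorithm must read a power of $n$.

**Theorem 3.7.** *Fix $\theta\in(0,1)$ and $\beta\in(0,1/3]$, and let $q=1$ and $\alpha=\theta cH_{n-1}/n$. For every $c$-stable $U$, an $(\alpha,\beta)$-approximation can be computed by reading $O(n^{1-\theta}\ln^2n)$ records. For some fixed and known $c$-stable $U$, every algorithm must read $\Omega(n^{1-\theta})$ records.*

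**Permutation sampling.** Suppose all marginal contributions lie in $[-r,r]$. Permutation sampling [7, 8] estimates all values with $O(nr^2\alpha^{-2}\ln(n/\beta))$ evaluations. The hard games of Theorem 3.3 vanish on the empty set and on singletons, so for $\gamma_k=r$ they belong to this class. Permutation sampling is therefore optimal up to a constant in the range of that theorem.

**Private release to everyone.** Pure joint differential privacy [24] requires the answers given to all points other than $j$ to be private in record $j$. Restricting such a mechanism to $\lfloor n/3\rfloor$ answers satisfies Definition 2.1. By Theorem 3.6(b), its worst-case error for $\epsilon\le1$ is $\Omega(\bar\gamma)$, the order of the trivial estimate.

## 4 Related Work

**Data valuation with stable learners.** The closest work is [1]. Its sequel [2] keeps the $1/k^2$ allocation for strongly convex losses, treats stochastic gradient descent, and proposes discarding large layers. Truncation also appears in [4]. The scale $\ln n/n$ occurs in the stability bound of [5], and Tamine et al. [10] show that it is the true scale for smooth utilities.

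Stratifying by coalition size goes back at least to [8]. Wu et al. [9] derive weights $1/(k+1)$ from Neyman's allocation rule and connect them to stability. Their sample bound is $O(\alpha^{-2}\ln^2n\,\ln(1/\beta))$. Theorem 3.2 is an importance-sampling form of that allocation, and we do not claim the weights as new.

**Sample reuse and lower bounds.** Several estimators update all values from each evaluation [5, 11, 12, 13]. For bounded utilities, [12] achieves root mean square error $\alpha$ over all points with $O(\alpha^{-2}\ln(n/\beta))$ evaluations. At $\alpha$ of order $\ln n/n$, this is nearly quadratic in $n$.

Query lower bounds are known for simple games [14], for supermodular games [15], and for exact computation at bounded interaction order [16]. Limits on adaptive linear measurements with added noise are studied in [19], whereas our probes are exact. To our knowledge, Theorem 3.3 is the first tight bound for estimating many values under a bound on marginal contributions.

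**Private valuation.** Wang et al. [23] give jointly private values for a nearest-neighbour utility, under approximate privacy. Theorem 3.6 concerns pure privacy and all stable utilities. It uses the standard ideas of amplification by sampling [1, 21] and packing [22].

## 5 Conclusion

Under diminishing marginal gains, the optimal number of evaluations for $q$ Shapley values has order $q\theta^{-2}\ln(q/\beta)$, and a simple non-adaptive sampler attains it. We prove tightness up to a constant only in the range of Theorem 3.3. Whether the logarithmic gap in Theorem 3.5 can be closed remains open. We have not optimized constants or run experiments.

The hard games are artificial. They limit methods that rely only on stability and utility evaluations, and a method that uses the internals of a particular learner may do better.

**Social impact.** An error guarantee that looks small can exceed every payment being computed. Valuation services should report error relative to the scale of the values, and should account for the total number of private queries they answer.

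## References

1. L. Watson, R. Andreeva, H.-T. Yang, R. Sarkar. Differentially private Shapley values for data evaluation. arXiv:2206.00511, 2022.
2. L. Watson, Z. Kujawa, R. Andreeva, H.-T. Yang, T. Elahi, R. Sarkar. Accelerated Shapley value approximation for data evaluation. arXiv:2311.05346, 2023.
3. L. Shapley. A value for n-person games. *Contributions to the Theory of Games*, 1953.
4. A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
5. R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
6. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
7. J. Castro, D. Gómez, J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 2009.
8. S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.
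9. M. Wu, R. Jia, C. Lin, W. Huang, X. Chang. Variance reduced Shapley value estimation for trustworthy data valuation. arXiv:2210.16835, 2022.
10. M. Tamine, B. Heymann, M. Vono, P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
11. P. Kolpaczki, V. Bengs, M. Muschalik, E. Hüllermeier. Approximating the Shapley value without marginal contributions. arXiv:2302.00736, 2023.
12. W. Li, Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.
13. W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
14. Y. Bachrach et al. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems*, 2010.
15. D. Liben-Nowell, A. Sharp, T. Wexler, K. Woods. Computing Shapley value in supermodular coalitional games. *COCOON*, 2012.
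16. G. Uribarri, A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.
17. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
18. P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
19. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
20. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
21. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. *NeurIPS*, 2018.
22. M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
23. J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia, P. Mittal. Threshold KNN-Shapley. arXiv:2308.15709, 2023.
24. M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. *ITCS*, 2014.
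25. G. Owen. Multilinear extensions of games. *Management Science*, 1972.

## A Proof of Theorem 3.2

The $y_{is}$ are independent and lie in $[-1,1]$. Their mean satisfies

$$\bar\gamma\,\mathbb Ey_{is}=\frac\Gamma n\sum_{k=1}^K\frac{\gamma_k}\Gamma\cdot\frac{\phi_i^k}{\gamma_k}=\frac1n\sum_{k=1}^K\phi_i^k .$$

Hence $|\mathbb E\hat\varphi_i-\varphi_i|\le\frac1n\sum_{k>K}\gamma_k$. Hoeffding's inequality gives

$$\Pr(|\hat\varphi_i-\mathbb E\hat\varphi_i|\ge\alpha)\le2e^{-m\theta^2/2}\le\beta/q,$$

and a union bound over $Q$ gives the accuracy claim.

Each sample takes at most two evaluations, and layer zero takes $q+1$. For the last claim take $K=n-1$. If $\beta\le1/3$ and $\theta\le1$, then $\ln(2q/\beta)\le2\ln(q/\beta)$ and $\mu\ge1$. The total is then at most $8q\mu+4q\le12q\mu$. ∎

## B Proof of Lemma 3.4

We first describe what is left unknown after the probes.

**Lemma B.1.** *Let $\mathcal F$ be the transcript of a deterministic adaptive procedure making at most $Mq/2$ probes. Given $\mathcal F$, the rows of $X$ are independent. With probability at least $1/2$,*

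$$\sum_{u,i}\operatorname{Var}(X_{ui}\mid\mathcal F)\ge Mq/80 .$$

*Proof.* There are finitely many possible sequences of probes. The event that a given sequence is used is determined by the answers to that sequence. On this event, conditioning on $\mathcal F$ is therefore the same as conditioning on those fixed linear functionals.

By Fubini's theorem, the conditional law almost surely has density proportional to $f(x)=\prod_{u,i}\rho(x_{ui})$ on the affine space $V$ of tables consistent with the answers. Each probe involves one row, so $V$ is a product over rows. This gives independence. Also $\dim V\ge Mq/2$.

Extended by zero, $f$ is continuously differentiable with compact support, and $\nabla f=0$ wherever $f=0$. Let $\bar X=\mathbb E[X\mid\mathcal F]\in V$. The vector field $x-\bar X$ is tangent to $V$ and has divergence $\dim V$ on it. Integration by parts on $V$ gives

$$\mathbb E\big[\langle X-\bar X,\nabla\ln f(X)\rangle\mid\mathcal F\big]=-\dim V .$$

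Put $J=\mathbb E[\|\nabla\ln f(X)\|^2\mid\mathcal F]$. By Cauchy–Schwarz,

$$\mathbb E[\|X-\bar X\|^2\mid\mathcal F]\ge\frac{(Mq/2)^2}J .$$

Finally, $\mathbb EJ=Mq\int_{-1}^1(\rho')^2/\rho=\pi^2Mq$. By Markov's inequality, $J\le20Mq$ with probability at least $1/2$. ∎

The next lemma is a standard change-of-measure bound.

**Lemma B.2.** *Let $\xi_1,\dots,\xi_M\in[-1,1]$ be independent with total variance $\sigma^2\ge64$. For every real $z$ and $0<t\le\sigma^2/4$,*

$$\Pr\Big(\Big|\sum_u\xi_u-z\Big|\ge t\Big)\ge\tfrac14\exp(-8-2t^2/\sigma^2).$$

*Proof.* Changing signs if necessary, assume $z\le\sum_u\mathbb E\xi_u$. Put $W_u=\xi_u-\mathbb E\xi_u$ and $W=\sum_uW_u$. It suffices to bound $\Pr(W\ge t)$ from below.

Let $\lambda=(t+2\sigma)/\sigma^2\le1/2$. Each factor $1+\lambda W_u$ lies in $[0,2]$ and has mean one. So $G=\prod_u(1+\lambda W_u)$ is the density of a probability measure $\nu$, under which the $W_u$ are still independent.

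Under $\nu$, the sum $W$ has mean $\lambda\sigma^2=t+2\sigma$ and variance at most $2\sigma^2$. Chebyshev's inequality gives $\nu(W\ge t)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac14\le\Pr(W\ge t)\,\mathbb EG^2\le\Pr(W\ge t)\,e^{\lambda^2\sigma^2}.$$

The claim follows because $\lambda^2\sigma^2=(t/\sigma+2)^2\le8+2t^2/\sigma^2$. ∎

*Proof of Lemma 3.4.* Fix the algorithm's random seed and let $P$ be its failure probability. After it outputs $\hat Y$, continue for $\lceil q/4\rceil$ rounds. In each round, select the first column whose entries have the largest total conditional variance, and reveal it with $M$ further probes.

Let $\mathcal F_j$ be the transcript before round $j$. It contains at most $Mq/4+(j-1)M\le Mq/2$ probes, so Lemma B.1 applies. Let $G_j\in\mathcal F_j$ be the event that the variance bound of that lemma holds. Let $E_j$ be the event that the column $i$ selected in round $j$ has $|\hat Y_i-Y_i|\ge\eta$.

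On $G_j$, the selected column has total conditional variance at least $M/80$. Given $\mathcal F_j$, the variables $\xi_u=w_uX_{ui}$ are then independent with $\sigma^2\ge M/320\ge64$, and $\hat Y_i$ is fixed. Apply Lemma B.2 with $z=M\hat Y_i$ and $t=\eta M\le\sigma^2/4$. On $G_j$ we obtain

$$\Pr(E_j\mid\mathcal F_j)\ge\tfrac14e^{-8-640M\eta^2}\ge p,\qquad\text{where } p=\tfrac14e^{-8}\sqrt{\beta/q}.$$

Let $N_j$ be the event that none of $E_1,\dots,E_{j-1}$ occurs. It belongs to $\mathcal F_j$, because the earlier columns have been revealed. It has probability at least $1-P$, so $\Pr(G_j\cap N_j)\ge\frac12-P$.

The events $E_j\cap N_j$ are disjoint and each implies failure. Hence

$$P\ge\sum_jp\Pr(G_j\cap N_j)\ge\frac{qp}4\Big(\frac12-P\Big).$$

It follows that $P\ge\min\{1/4,\,qp/16\}\ge e^{-13}\sqrt\beta>\beta$. This bound holds for every seed, so it holds on average. ∎

## C Proof of Theorem 3.3

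The upper bound is Theorem 3.2. We prove the lower bound.

**Reductions.** We may assume $q\le n/4$ by ignoring some outputs. We may assume $\beta\le e^{-27}$ by taking coordinatewise medians of a constant number of independent runs. These steps change $q$, $\mu$ and the number of evaluations by constant factors. After relabelling, $Q=\{1,\dots,q\}$.

**Paired games.** Give each $i\in Q$ a partner $i'=q+i$. For $x\in[-1,1]^q$, put

$$S_x(C)=\sum_{i\in Q}x_i\big(\mathbf 1[i\in C]-\mathbf 1[i'\in C]\big).$$

Write $[s]_A$ for $s$ clipped to $[-A,A]$. A *paired game* has the form

$$v(C)=g(C)\,\big[S_{x(C)}(C)\big]_{A(C)},$$

where $g\ge0$, $A\ge0$ and $x$ are unchanged when any point is exchanged with its partner. Define

$$A_0=\Big\lceil1+\sqrt{2q\ln(4/\theta)}\Big\rceil .$$

**Lemma C.1.** *In a paired game, draw $C\subseteq N\setminus\{i,i'\}$ as in (1). Evaluate $g,x,A$ at $C\cup\{i\}$ and put $S=S_x(C)$. Then*

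$$\varphi_i=\mathbb E\Big[g\cdot\frac{[S+x_i]_A-[S-x_i]_A}2\Big].\tag{2}$$

*The fraction lies between $0$ and $x_i$, and equals $x_i$ when $|S|\le A-1$. If $A\equiv A_0$ and $\mathbb Eg\le2\bar\gamma$, then $|\varphi_i-\mathbb E[gx_i]|\le\alpha$.*

*Proof.* Exchanging all pairs at once negates $v$, so $\varphi_{i'}=-\varphi_i$. Formula (1) now gives (2). The claims about the fraction hold because clipping is non-decreasing, $1$-Lipschitz, and the identity on $[-A,A]$.

Condition on the orbit of $C$ under exchanges within the other pairs. Then $g$ and $x$ are fixed, and $S$ is a sum of at most $q$ independent symmetric terms in $[-1,1]$. By Hoeffding's inequality, $|S|>A_0-1$ has conditional probability at most $\theta/2$. Thus $|\varphi_i-\mathbb E[gx_i]|\le\frac\theta2\mathbb Eg\le\alpha$. ∎

**Parameters.** Put $\theta_0=\zeta/40960$ and

$$\eta=\frac{32\theta}\zeta,\qquad M=\Big\lfloor\frac{\ln(q/\beta)}{1280\eta^2}\Big\rfloor,\qquad k_0=\lceil n^{1-\zeta/2}\rceil,\qquad\omega=\frac{\zeta\Gamma}{8M}.$$

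Then $\eta\le1/1280$ and $M\ge27\cdot1280$, so the hypotheses of Lemma 3.4 hold. Also $M=\Theta(\zeta^2\mu)$.

The assumption on $\mu$ gives $\ln(1/\theta)=O(\ln n)$ and $A_0M=O(n^{1-\zeta}\sqrt{\ln n})$. For large $n$ we therefore have $64A_0M\le\zeta k_0$. In particular,

$$k_0\ge A_0,\qquad\text{and}\qquad\gamma_k\le\frac\Gamma{k_0}\le\frac\omega{8A_0}\quad\text{for all }k\ge k_0.\tag{3}$$

**Windows.** Since $k\gamma_k$ is non-decreasing,

$$\sum_{k\le k_0}\gamma_k\le k_0\gamma_{k_0}H_{k_0},\qquad\sum_{k>k_0}\gamma_k\ge k_0\gamma_{k_0}(H_{n-1}-H_{k_0}).$$

Hence $\sum_{k>k_0}\gamma_k\ge(1-H_{k_0}/H_{n-1})\Gamma\ge\zeta\Gamma/4=2M\omega$ for large $n$.

For $u=1,\dots,M$, let $k_u$ be the least integer with $\sum_{k_{u-1}<k\le k_u}\gamma_k\ge\omega$. By (3), each such sum is at most $9\omega/8$. So all $M$ windows exist and $k_M\le n-1$.

**The game.** For $k=|C|\in[k_{u-1},k_u]$, define

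$$g(k)=\frac{\gamma_k}3\min\Big\{1,\frac{k-k_{u-1}}{A_0},\frac{k_u-k}{A_0}\Big\},\qquad v(C)=g(k)\,[S_{X_u}(C)]_{A_0},$$

where $X_u$ is row $u$ of $X$. Set $g$ and $v$ to zero for all other sizes. The definitions agree at shared endpoints, where $g=0$. This is a paired game, and each evaluation can be answered with one probe.

**Stability.** Let $|C|=k$ with $k_{u-1}\le k<k_u$, and let $j\notin C$. Both $v(C)$ and $v(C\cup\{j\})$ are given by row $u$, so

$$|v_j(C)|\le g(k)+A_0|g(k+1)-g(k)|\le\frac{\gamma_k}3+\frac{A_0}3\Big(\gamma_k-\gamma_{k+1}+\frac{\gamma_k}{A_0}\Big).$$

The profile condition and (3) give $\gamma_k-\gamma_{k+1}\le\gamma_k/(k+1)\le\gamma_k/A_0$. Thus $|v_j(C)|\le\gamma_k$. All other marginal contributions are zero, so the game is $\gamma$-stable for every $X$.

**Shapley values.** In each window, the minimum in $g(k)$ is below one for fewer than $2A_0$ of the sizes $k\in(k_{u-1},k_u]$. By (3), their $\gamma_k$ sum to at most $\omega/4$. Therefore

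$$w_u:=\frac2\omega\sum_{k_{u-1}<k\le k_u}g(k)\in\Big[\frac12,\frac34\Big].$$

In Lemma C.1, the size $|C\cup\{i\}|$ is uniform on $\{1,\dots,n-1\}$. So $\mathbb Eg\le2\bar\gamma$, and

$$\mathbb E[gx_i]=\frac\omega{2(n-1)}\sum_uw_uX_{ui}=\kappa Y_i,\qquad\text{where }\kappa=\frac{\zeta\Gamma}{16(n-1)}\ge\frac{\zeta\bar\gamma}{16}.$$

That lemma gives $|\varphi_i-\kappa Y_i|\le\alpha$.

An $(\alpha,\beta)$-approximation now yields estimates $\hat Y_i=\hat\varphi_i/\kappa$. With probability at least $1-\beta$, all their errors are below $2\alpha/\kappa\le\eta$. By Lemma 3.4, the algorithm must use more than $Mq/4=\Omega(\zeta^2q\mu)$ evaluations. ∎

## D Proof of Theorem 3.5

Use the reductions, the partners and $A_0$ from Appendix C. Put $\eta=B\theta\Lambda^3$, where $B\ge1$ is an absolute constant chosen below. For large $n$ we have $\eta\le B/\Lambda\le1/1280$.

Let $M=2^d$ be the largest power of two not exceeding $\ln(q/\beta)/(1280\eta^2)$. Then $M\ge2^{15}$, so Lemma 3.4 applies. Also $d=O(\Lambda)$, with a constant independent of $B$.

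**The game.** From the unpaired points, choose disjoint blocks $P_1,P_1',\dots,P_d,P_d'$, each of size $b=\lfloor n/(4d)\rfloor$. Define

$$\Delta_l(C)=|C\cap P_l|-|C\cap P_l'|,\qquad h(C)=\min\{A_0,|\Delta_1(C)|,\dots,|\Delta_d(C)|\}.$$

Index the rows of $X$ by sign vectors. Let $u(C)$ be the vector of signs of the $\Delta_l(C)$, counting zero as positive. Consider the paired game

$$v(C)=g(C)\,[S_{X_{u(C)}}(C)]_{A_0},\qquad g(C)=\gamma_{n-1}h(C)/A_0 .$$

Again one probe answers each evaluation.

**Stability.** Adding a paired point changes $v$ by at most $g\le\gamma_{n-1}$. Adding any other point changes $h$ by at most one. If it also changes the row, then one of the two values of $h$ is zero. In either case $v$ changes by at most $\gamma_{n-1}$, so the game is $\gamma$-stable.

**Shapley values.** Let $\kappa=\mathbb Eg\le\gamma_{n-1}\le2\bar\gamma$, which does not depend on $i$. Exchanging $P_l$ with $P_l'$ preserves $h$ and the law of $C$, so all rows carry equal weight. Lemma C.1 gives $|\varphi_i-\kappa Y_i|\le\alpha$, with all $w_u=1$.

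It remains to bound $\kappa$ from below. Condition on an inclusion probability $p\in[\frac14,\frac34]$ in (1). Each $\Delta_l$ is then a difference of independent binomial variables, and takes any given value with probability $O(b^{-1/2})$.

Now $\sqrt b/d=\Omega(\sqrt{n/\Lambda^3})$, which tends to infinity because $\Lambda\le n^{1/4}$. A union bound therefore gives $\min_l|\Delta_l|=\Omega(\sqrt b/d)$ with conditional probability at least $1/2$. Since $A_0=O(\sqrt{n\Lambda})$, we get $\mathbb Eh/A_0=\Omega(\Lambda^{-2})$.

The profile condition gives $\Gamma\le(n-1)\gamma_{n-1}H_{n-1}$. Hence $\kappa=\Omega(\bar\gamma/\Lambda^3)$, with a constant independent of $B$. Choose $B$ so that $2\alpha/\kappa\le\eta$. As in Appendix C, Lemma 3.4 forces more than $Mq/4=\Omega(q\mu/\Lambda^6)$ evaluations. ∎

## E Proof of Theorem 3.6

**(a) Accuracy.** Some sampling error reaches $\alpha$ with probability at most $2qe^{-L}=\beta/2$. Some noise term reaches $\alpha$ in absolute value with probability at most $qe^{-L}=\beta/4$. The bias is at most

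$$\frac cn\sum_{k=K+1}^{n-1}\frac1k\le\frac cn\Big(1+\ln\frac{4qL}\epsilon\Big).$$

**(a) Privacy.** Let $D$ and $D'$ differ at $j\notin Q$. The terms $v_i(\emptyset)$ are the same for both. We switch the $qm$ independent samples from $D$ to $D'$ one at a time.

Fix an output event and the sample being switched. Let $f(y)$ be the probability of the event when that sample has value $y\in[-1,1]$. Changing $y$ shifts one output by at most $2\bar\gamma/m$. The Laplace density therefore gives

$$\sup f\le e^{\epsilon_0}\inf f,\qquad\text{where }\epsilon_0=\frac{2L}{m\theta}\le1 .$$

Couple the two versions of the sample by using the same coalition. They agree unless that coalition contains $j$, which has probability

$$p=\sum_{k=1}^K\frac1{kH_{n-1}}\cdot\frac k{n-1}=\frac K{(n-1)H_{n-1}} .$$

One switch thus increases the probability of the event by at most $p(e^{\epsilon_0}-1)\inf f$. So it multiplies that probability by at most $1+2p\epsilon_0$. The total privacy loss is at most

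$$2qmp\epsilon_0=\frac{4qLK}{(n-1)\theta H_{n-1}}\le\epsilon,$$

because $\theta H_{n-1}=n\alpha/c\ge1$.

**(b) The utility.** The possible records are a blank, markers $\star_i$ and $\star_i'$ for $i\le q$, and labels $x\in\{-1,1\}^q$.

Suppose one label $x$ holds a strict majority among the labels in a multiset $Z$. Let $A$ be its count minus the count of all other labels, and put

$$F(Z)=\Big[\sum_ix_i\big(\#\star_i-\#\star_i'\big)\Big]_A .$$

If no label holds a strict majority, put $F(Z)=0$.

The majority label can change only by passing through margin zero. So adding a record changes $F$ by at most one. Also $|F(Z)|\le|Z|$. Define $U(Z)=cF(Z)/(2|Z|)$ and $U(\emptyset)=0$. At size $k\ge1$, one record changes $U$ by at most

$$\frac c2\Big(\frac1{k+1}+\frac k{k(k+1)}\Big)\le\frac ck,$$

so $U$ is $c$-stable.

**(b) The datasets.** Put $t=\lfloor R/2\rfloor$. Then $q\le3t$, $2q+t\le n$ and $\epsilon t\le q/2$. Let $D_x$ have $\star_i$ at position $i$, $\star_i'$ at position $i'=q+i$, the label $x$ at $t$ further fixed positions, and blanks elsewhere. Its game is paired, with $g(C)=c/(2|C|)$ for nonempty $C$ and with $A(C)$ equal to the number of labels in $C$.

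In (2), condition on an inclusion probability $p\ge400/t$. Then $A$ is binomial with mean $tp$, and $\mathbb ES^2\le2qp\le6tp$. The inequalities of Chebyshev and Markov give

$$\Pr\Big(A<\frac{tp}2\Big)\le\frac4{tp},\qquad\Pr\Big(|S|>\frac{tp}4\Big)\le\frac{96}{tp},\qquad\Pr(|C|+1>8np)\le\frac14 .$$

So with probability at least $1/2$, both $|S|\le A-1$ and $g\ge c/(16np)$ hold. The integrand in (2), multiplied by $x_i$, is never negative. Hence

$$x_i\varphi_i\ge\int_{400/t}^1\frac c{32np}\,dp=\frac c{32n}\ln\frac t{400}.$$

**(b) Packing.** Suppose $\alpha'$ is at most this quantity. Then on $D_x$, the output has sign vector $x$ with probability at least $2/3$.

Any two of these datasets differ in $t$ records, all outside $Q$. On a fixed $D_x$, privacy therefore gives each of the other $2^q-1$ sign vectors probability at least $\frac23e^{-\epsilon t}$. Their total is at most $1/3$, so

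$$e^{\epsilon t}\ge2(2^q-1)\ge2^q .$$

This contradicts $\epsilon t\le q/2$. Thus $\alpha'=\Omega(\frac cn\ln R)$. ∎

## F Proof of Theorem 3.7

**Upper bound.** For large $n$, take $K=\lceil e\,n^{1-\theta}\rceil$. The bias of Algorithm 1 is at most

$$\frac cn\ln\frac nK\le\frac cn(\theta\ln n-1)\le\alpha-\frac cn .$$

By Theorem 3.2, $m=O(\ln^2n)$ samples keep the sampling error below $c/n$ with probability at least $1-\beta$. The algorithm reads at most $1+mK$ records.

**Lower bound.** Use the records $\star$, $+$, $-$ and a blank. Put

$$F(Z)=\mathbf 1[\star\in Z]\operatorname{sign}(\#_+-\#_-),\qquad U(Z)=\frac{cF(Z)}{|Z|},$$

with $\operatorname{sign}(0)=0$ and $U(\emptyset)=0$. Adding a record either leaves $F$ unchanged or moves it between $0$ and $\pm1$. So $U$ is $c$-stable.

Give the queried point the record $\star$. Draw a uniform sign $s$, and place it at $t=\lceil e^4n^\theta\rceil$ uniformly random other positions. Leave the rest blank. A random coalition of size $k$ misses all these positions with probability at most $e^{-tk/n}$. Therefore

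$$s\varphi_i\ge\frac cn\sum_{k=\lceil n/t\rceil}^{n-1}\frac{1-e^{-tk/n}}{k+1}\ge\frac cn\Big(\ln\frac t3-1\Big)\ge\alpha .$$

The last step uses $H_{n-1}\le\ln n+1$.

Consider an algorithm that reads at most $(n-1)/(4t)$ records. Fix its seed, and consider the positions it reads when all other records are blank. By a union bound, one of them holds a sign with probability at most $1/4$.

If none does, the output is independent of $s$, so its error is at least $\alpha$ with probability at least $1/2$. The algorithm thus fails with probability at least $3/8>\beta$. ∎
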